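# AN R-QUADRATICALLY CONVERGENT ALGORITHM FOR A CONTINUOUS FUNCTION DEFINABLE IN A POLYNOMIALLY BOUNDED STRUCTURE

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, a grid search algorithm using only function values, in exact arithmetic, is shown to converge R-quadratically to a global minimizer of every continuous function that attains its infimum and is definable in a polynomially bounded o-minimal structure. The number of evaluations per iteration is bounded by a constant depending on the function. Conversely, in any other o-minimal structure containing the restricted analytic functions, no deterministic method using values and subgradients has R-order greater than one on all convex Lipschitz functions of one variable.

## §1. Introduction

Zhang and Tian [19] used a grid search to find stationary points of a locally Lipschitz function that is strictly differentiable almost everywhere. Their aim was to dispense with convexity and semismoothness, and they gave no rate of convergence. For general Lipschitz functions the worst-case cost of deterministic methods is now known to be exponential in the dimension [5, 11]. There remains the question of which functions allow a search to converge, asymptotically, as fast as Newton's method.

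The known fast methods impose conditions at the solution. Mifflin and Sagastizábal [15] and Lewis and Wylie [13] use a nondegenerate smooth substructure, as does the nearly linear method of Davis and Jiang [4]. Charisopoulos and Davis [3] require a sharp minimum of known value. Gebken and Ulbrich [9] treat maxima of smooth functions under a growth condition, using higher derivatives of the pieces. Bolte, Daniilidis and Lewis [1] showed that Newton's method is superlinear at regular zeros of locally Lipschitz maps definable in an o-minimal structure. For singular zeros of analytic systems, Morgan, Sommese and Wampler [17] extrapolate a fractional power series; see also [10].

In this paper, we determine which o-minimal structures containing the restricted analytic functions admit a method of order greater than one with no condition at the solution. They are exactly the polynomially bounded ones. Their functions need not have fractional power series, and we use none. Instead we search a grid of bounded size that is generated from the current point and from function values. One such step converges locally and R-quadratically at all strict local minimizers of all members of a given definable family of continuous functions. The results are asymptotic and assume exact real arithmetic. We do not estimate the constants, and we do not claim that the algorithm is practical.

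Throughout, $\|\cdot\|$ is the maximum norm.

**Definition 1.1.** An *o-minimal structure* $\mathcal S$ is a collection of subsets of the spaces $R^k$, called *definable*, with the following properties. It contains the semialgebraic sets, it is closed under Boolean operations, products and projections, and its subsets of $R$ are finite unions of points and intervals. A function is definable if its graph is, and *locally definable* if its restriction to every cube is. A family $(f_c)_{c\in\Gamma}$ is definable if $(c,x)\mapsto f_c(x)$ is. We call $\mathcal S$ *polynomially bounded* if every definable $h:R\to R$ is $O(s^k)$ as $s\to+\infty$ for some $k$.

The numbers $m$ for which $s\mapsto s^m$ is definable on $(0,\infty)$ form a field $\Lambda$. The restrictions of analytic functions to compact cubes generate a polynomially bounded structure $R_{\rm an}$. Adding $\exp$ gives the o-minimal structure $R_{\rm an,exp}$; see [6].

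**Proposition.** *Let $\mathcal S$ be an o-minimal structure.*

1. [6] *Outside a finite set, a definable $h:R\to R$ is $C^1$, with $h'$ monotone and of constant sign on each component. In a definable family of functions, or of subsets of $R$, the exceptional points, or boundary points, are bounded in number and depend definably on the parameters.*
2. [16] *If $\mathcal S$ is not polynomially bounded, then $\exp$ is definable.*
3. (Preparation theorem [8]) *If $\mathcal S$ is polynomially bounded and $g:R^k\times R\to R$ is definable, then $R^k\times R$ is a finite union of definable sets, on each of which $y\ne\theta(p)$ and*
$$g(p,y)=a(p)\,|y-\theta(p)|^m\,u(p,y),$$
*where $m\in\Lambda$, the functions $a,\theta,u$ are definable, and $|u-1|<1/2$.*

**Definition 1.2.** Let $f:R^n\to R$, $x\in R^n$ and $0<t<1$. Put $G_0=\{0,1,t,x_1,\dots,x_n\}$. The set $G_{N+1}$ consists of $G_N$, the numbers
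$$a+b,\quad a-b,\quad ab,\quad a/b\ \ (b\neq0),\quad \sqrt{|a|}\qquad(a,b\in G_N),$$
and the values $f(z)$ with $z\in G_N^n$ and $\|z-x\|\le1$. The *grid step* $\Phi_N(x,t)$ is the lexicographically first minimizer of $f$ on
$$\{z\in G_N^n:\ \|z-x\|\le 2t\}.$$

The number of evaluations and operations in this step is bounded in terms of $n$ and $N$ alone.

**Definition 1.3.** A *deterministic method* chooses trial points $\xi_1,\xi_2,\dots$, each an arbitrary function of the values and Clarke generalized gradients of $f$ at the earlier ones. It has *R-order greater than one* on $f$ if there are a global minimizer $x^*$ and a $p>1$ such that $\min_{j\le k}\|\xi_j-x^*\|\le\exp(-p^k)$ for all large $k$.

## §2. Several Lemmas

In Lemmas 1–4, $\mathcal S$ is polynomially bounded. The size of the grid will come from a compactness argument, for which it is convenient to use infinitesimals.

Let $R^*$ be an elementary extension of $(R,\mathcal S)$. Thus definable sets and functions extend to $R^*$ with the same first-order properties. We take $R^*$ *saturated* in the following sense: any family of at most ${\rm card}\,\mathcal S$ sets, definable with parameters in $R^*$ and having the finite intersection property, has a common point.

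For a finite tuple $p$ from $R^*$, let $D(p)$ be the field of all values $g(p)$ of definable functions $g$. It contains $R$. The functions $y\mapsto g(p,y)$, and the corresponding sets, are called *definable over $D(p)$*. Their exceptional points and boundary points lie in $D(p)$. Below, $D$ denotes a field of this form.

Fix a positive infinitesimal $t\in R^*$. We use Robinson's valuation [14]
$$v(z)=\sup\{q\in\mathbb Q:\ |z|\le t^q\}\in[-\infty,+\infty].$$
It satisfies $v(z+z')\ge\min\{v(z),v(z')\}$. If $v(z)$ is finite, then $v(zz')=v(z)+v(z')$ and $v(|z|^m)=m\,v(z)$ for $m\in\Lambda$.

We write $z\approx z'$ if $z=z'(1+\omega)$ with $v(\omega)>0$. We write $z\asymp z'$ if $z=uz'$ with $u$ between two positive real constants. The constants in $O(\cdot)$ are also real.

**Lemma 1.** *Let $h:R^*\to R^*$ be definable over $D$. There is a finite nonempty set $C\subset D$ such that $h(y)\approx h(y')$ whenever*
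$$v(y-y')>v(y'-\theta)\quad\text{for all }\theta\in C.$$

*Proof.* By parts 1 and 3 of the Proposition, we can choose $C$ so that on each component of its complement $h'$ is continuous, monotone and of constant sign, and
$$h(y)\asymp a|y-\theta|^m\qquad(a\in D,\ \theta\in C,\ m\in\Lambda).\tag{2.1}$$
Let $z\notin C$ and $r={\rm dist}(z,C)/2$. By (2.1), $h\asymp h(z)$ on $[z-r,z+r]$. On one half of this interval $|h'|\ge|h'(z)|$, so $r|h'(z)|=O(|h(z)|)$. The mean value theorem now gives
$$|h(y)-h(y')|=O\big(|h(y')|\,|y-y'|/{\rm dist}(y',C)\big),$$
and $|y-y'|/{\rm dist}(y',C)$ has positive valuation. ∎

**Lemma 2.** *Let $h$ be definable over $D$ on the positive half-line, and let $\kappa\in(0,+\infty]$. There are a real $q_0<\kappa$, an $a\in D$, possibly zero, and an $m\in\Lambda$ such that*
$$h(s)\approx as^m\quad\text{on}\quad S=\{s>0:\ q_0<v(s)<\kappa\}.\tag{2.2}$$

*Proof.* Take $C$ as in (2.1), and choose $q_0$ so that no element of $C$ has valuation in $(q_0,\kappa)$. The set $S$ is convex, so it lies in one component of the complement of $C$. On $S$ we have $|s-\theta|\asymp s$ if $v(\theta)\ge\kappa$, and $|s-\theta|\asymp|\theta|$ if $v(\theta)\le q_0$. Hence $h(s)\asymp a_0s^m$ on $S$, for some $a_0\in D$ and $m\in\Lambda$. We may suppose that $a_0\neq0$.

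Put $U(s)=h(s)/s^m$ and apply the same argument to $U'$. After increasing $q_0$, the function $U$ is $C^1$ on $S$ and
$$U(s)\asymp a_0,\qquad U'(s)\asymp bs^{\lambda-1}\qquad(b\in D,\ \lambda\in\Lambda).\tag{2.3}$$
With their constants fixed, these conditions are definable over $D$. They therefore hold on an interval $(\alpha,\beta)\supset S$ with $0\le\alpha\in D$ and $\beta\in D\cup\{+\infty\}$. The limits $U(\alpha+)$ and $U(\beta-)$ exist, belong to $D$, and are $\asymp a_0$. If $b=0$, take $a=U(\alpha+)$.

Let $b\ne0$. For every $s_1\in S$,
$$|b|s_1^\lambda\asymp|U(2s_1)-U(s_1)|=O(|a_0|).$$
If $\lambda>0$, it follows from (2.3) that
$$|U(s)-U(\alpha+)|=O(|b|s^\lambda)=O\big(|a_0|(s/s_1)^\lambda\big).$$
Choosing $s_1\in S$ with $v(s_1)<v(s)$, we obtain $U(s)\approx U(\alpha+)$. If $\lambda<0$, choosing $v(s_1)>v(s)$ gives $U(s)\approx U(\beta-)$ in the same way.

It remains to exclude $\lambda=0$. In that case the function $W(y)=(U(ys_1)-U(s_1))/b$ satisfies $W(2^k)\asymp k$, uniformly for $k=1,2,\dots$. But $W$ is definable with the extra parameter $s_1$. Hence $W(y)\asymp a'|y-\theta|^{m'}$, with $a',\theta\in R^*$, on an interval containing all large real numbers. For large $k$ this gives $W(2^k)\asymp a'2^{km'}$ if $|\theta|$ is bounded by a real number, and $W(2^k)\asymp a'|\theta|^{m'}$ otherwise. Both contradict $W(2^k)\asymp k$. ∎

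Let $K$ be a subfield of $R^*$ that contains $t$ and is closed under square roots of positive elements. It contains $t^q$ for every dyadic rational $q$. We say that $(K,D)$ has a *signal* if
$$k\approx t^\mu a\quad\text{for some }k\in K,\ \mu\in\Lambda,\ a\in D\text{ with }0<v(a)<\infty.$$
In the application, $K$ consists of the numbers that can be computed, and $D$ consists of numbers defined without reference to $t$ or to the starting point. The next lemma eliminates one variable from a signal.

**Lemma 3.** *Let $y^*\in D$ and $\nu>0$, and suppose that $v(u_0-y^*)>\nu$ for some $u_0\in K$. Let $J\subset R^*$ satisfy*
$$\theta+s\in J\quad\text{whenever}\quad\theta\in D,\ v(\theta-y^*)>\nu,\ s>0,\ v(s)>\nu.\tag{2.4}$$
*For $i$ in a finite set, let $h_i$ be definable over $D$, let $P_i$ be definable with parameters in $R^*$ and satisfy $P_i(K)\subset K$, and let $\mu_i\in\Lambda$. Suppose that, for some rational $\varepsilon>0$, the sets*
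$$A_i=\Big\{y:\ t^{1/\varepsilon}\le|h_i(y)|\le t^\varepsilon,\ \ \Big|\frac{P_i(y)}{t^{\mu_i}h_i(y)}-1\Big|\le t^\varepsilon\Big\}\tag{2.5}$$
*cover $K\cap J$. Then $(K,D)$ has a signal.*

*Proof.* Let $C\subset D$ be a finite set that contains $y^*$ and serves in Lemma 1 for all the $h_i$. Among the $\theta\in C$ with $v(\theta-y^*)>\nu$, choose one that maximizes
$$\kappa=\sup_{u\in K}v(u-\theta).$$
Then $\kappa>\nu$.

Take $S$ as in (2.2), with $q_0\ge\nu$ so close to $\kappa$ that $\theta+S$ contains no boundary point of any $A_i$. The set $\theta+S$ lies in $J$. It meets $K$, because it contains $u+t^q$ when $q\in(q_0,\kappa)$ is dyadic and $v(u-\theta)>q$. Hence it lies in one $A_i$, whose index we drop. By Lemma 2, after increasing $q_0$,
$$h(\theta+s)=as^m(1+g(s)),\qquad v(g(s))>0\quad(s\in S),$$
where $a\in D$. By (2.5), $v(a)$ is finite and $v(a)+m\,v(s)\in[\varepsilon,1/\varepsilon]$ on $S$.

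If $m=0$, then $P(y)\approx t^\mu a$ for $y\in K\cap(\theta+S)$, which is a signal. If $\kappa=\infty$, the preceding bounds force $m=0$. So assume that $m\neq0$ and $\kappa<\infty$.

Apply Lemma 2 to $g$, and then to the relative error in the resulting formula. After increasing $q_0$ again,
$$g(s)=bs^\lambda(1+g_1(s))\qquad(s\in S),$$
where $b\in D$, $\lambda\in\Lambda$, and $v(g_1(s))$ is positive and depends only on $v(s)$. If $b=0$, we take $g_1=0$.

Since $v(g)>0$ on $S$, we have $v(b)+\lambda\kappa\ge0$, and equality implies $\lambda<0$. Fix a dyadic $q\in(q_0,\kappa)$ and put
$$s=t^q,\qquad d=\kappa-q,\qquad\gamma=v(bs^\lambda)>0,\qquad\gamma_1=v(g_1(s))>0.$$
We take $q$ so close to $\kappa$ that $d<\varepsilon$ and one of the following holds:

(i) $-1<\lambda<0$, $v(b)=-\lambda\kappa$, and $\gamma=-\lambda d<d$;

(ii) $\lambda=-1$, $v(b)=\kappa$, and $\gamma=d$;

(iii) $\gamma>d$.

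Let $u\in K$ be such that $w=(u-\theta)/s$ has positive valuation. By the definition of $\kappa$, we can make $v(w)$ as close to $d$ as we wish. The points $u+js=\theta+(j+w)s$, $j=1,2,4$, lie in $K\cap(\theta+S)$. Define
$$T(u)=\frac{P(u+s)\,P(u+4s)}{P(u+2s)^2}-1\in K.$$
We have
$$P(u+js)=t^\mu a s^m(j+w)^m\big(1+g((j+w)s)\big)\big(1+O(t^\varepsilon)\big).$$
Moreover, $g((j+w)s)-j^\lambda bs^\lambda$ has valuation at least $\gamma+\min\{v(w),\gamma_1\}$. Expanding to first order gives
$$T(u)=\frac m4\,w+(1-2^\lambda)^2\,bs^\lambda+E,\qquad v(E)\ge\min\{2v(w),\,2\gamma,\,\gamma+\gamma_1,\,\varepsilon\}.\tag{2.6}$$

In case (i), choose $u$ with $v(w)>\gamma$. Then $T(u)\approx t^{q\lambda}(1-2^\lambda)^2b$, which is a signal.

In case (ii) put $\theta'=\theta-b/m$, and in case (iii) put $\theta'=\theta$. Then $\theta'\in D$ and $v(\theta'-\theta)\ge\kappa$. Formula (2.6) becomes
$$T(u)=\frac m4\cdot\frac{u-\theta'}s+E',\qquad v(E')\ge\min\{2v(w),d_1\},\tag{2.7}$$
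where $d_1>d$ does not depend on $u$. We now take a secant step for the equation $T=0$.

Choose $u_1\in K$ with $v((u_1-\theta)/s)>d/2$, and a dyadic $r\in(0,d/2)$. By (2.7),
$$k=t^{-r}\,T(u_1+st^r)=\frac m4(1+\omega),\qquad v(\omega)>0.$$
Next choose $u_2\in K$ with $v((u_2-\theta)/s)>\max\{d/2,\,d-v(\omega)\}$, and put $u'=u_2-sT(u_2)/k\in K$. By (2.7) at $u_2$,
$$\frac{u'-\theta'}s=\frac{u_2-\theta'}s\cdot\frac\omega{1+\omega}-\frac{E'}k.$$
Both terms have valuation greater than $d$. Thus $v(u'-\theta')>\kappa$.

It follows that $v(\theta'-\theta'')\le\kappa$ for every $\theta''\in C$. Indeed, otherwise $v(\theta''-y^*)>\nu$ and $v(u'-\theta'')>\kappa$, contrary to the choice of $\theta$.

Take a dyadic $q'$ with $\kappa<q'<v(u'-\theta')$, and put $y=u'+t^{q'}$. Then $y>\theta'$ and $v(y-\theta')=q'$. By (2.4), $y\in K\cap J$, so $y\in A_l$ for some $l$. Lemma 1 gives
$$P_l(y)\approx t^{\mu_l}h_l(y)\approx t^{\mu_l}h_l(\theta').$$
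Since $h_l(\theta')\in D$ has valuation in $[\varepsilon,1/\varepsilon]$, this is a signal. ∎

**Lemma 4.** *Let $(f_c)_{c\in\Gamma}$ be a definable family of continuous functions on $R^n$.*

(1) *There is an integer $Q\ge1$ such that, for every $c$ and every strict local minimizer $x^*$ of $f_c$, there is an $r_0>0$ with*
$$\|z-x^*\|^Q\le f_c(z)-f_c(x^*)\le\|z-x^*\|^{1/Q}\quad\text{for }\|z-x^*\|\le r_0.\tag{2.8}$$

(2) *For every positive integer $M$ there is an $N$ with the following property. For every such $c$ and $x^*$ there is a $t_0>0$ such that, if $0<t\le t_0$ and $\|x-x^*\|\le t$, the grid $G_N^n$ built from $f_c,x,t$ contains a point within $t^M$ of $x^*$.*

*Proof.* Being a strict local minimizer is a definable condition, so we may regard $x^*$ as part of the parameter $c$.

(1) Consider the minimum and the maximum of $f_c-f_c(x^*)$ on the sphere of radius $r$ about $x^*$. They are definable in $(c,r)$, positive for small $r$, and tend to zero with $r$. By the preparation theorem, for small $r$ each is comparable to a power $r^m$, where $m>0$ belongs to a finite set independent of $c$. Take $Q$ with $1/Q<m<Q$ for all these $m$. We can make $r_0$ definable in $c$ by taking half the supremum of the valid radii in $(0,1]$.

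(2) Call a *formula* any finite composition of the operations in Definition 1.2, with the convention that a forbidden operation returns $0$. Each formula is a definable function of $c,x,t$ and of any further inputs. The set $G_N$ consists of the values of finitely many formulas.

Let $E_N$ be the set of $(c,x,t)$ with $0<t<1$ and $\|x-x^*\|\le t$ for which $G_N^n$ has no point within $t^M$ of $x^*$. Let $\Gamma_N$ be the set of $c$ for which $E_N$ contains triples $(c,x,t)$ with arbitrarily small $t$. These sets are definable and decrease with $N$. We must show that some $\Gamma_N$ is empty.

Suppose not. By saturation there is a parameter $c$ over $R^*$ that lies in every $\Gamma_N$. By saturation again, there are $x,t$ such that $(c,x,t)$ lies in every $E_N$ and $t$ is smaller than every positive element of $D(c)$. Define $v$ with this $t$. Then
$$v(a)=0\quad\text{for all nonzero }a\in D(c).\tag{2.9}$$
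In particular, (2.8) holds whenever $v(\|z-x^*\|)>0$.

Write $f=f_c$. For a tuple $p$, let $K(p)$ be the field of values of all formulas in $x,t,p$. We treat the unknown minimum value as an extra coordinate by putting
$$(z_0^*,z_1^*,\dots,z_n^*)=(-f(x^*),x_1^*,\dots,x_n^*).$$
A tuple $p=(z_0,\dots,z_{j-1})$, $0\le j\le n+1$, is *admissible* if $v(z_i-z_i^*)>0$ for all $i<j$ and, when $j\ge1$, also $z_0>z_0^*$. We claim that every admissible $p$ satisfies one of the following:

(a) $K(p)^n$ contains a point within $t^M$ of $x^*$;

(b) $(K(p),D(c,p))$ has a signal.

For the empty tuple, (a) contradicts the choice of $(c,x,t)$, and (b) contradicts (2.9). So it suffices to prove the claim, which we do by downward induction on $j$.

Let $j=n+1$, and put $z=(z_1,\dots,z_n)$. The number
$$a=z_0+f(z)=(z_0-z_0^*)+(f(z)-f(x^*))$$
belongs to both $K(p)$ and $D(c,p)$. By (2.8), $v(a)>0$ and $a\ge\|z-x^*\|^Q$. Thus (b) holds if $v(a)<\infty$, and (a) holds if $v(a)=\infty$.

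Now assume the claim for $j+1$. Let $p$ be admissible of length $j$, and suppose that (a) fails for $p$. Put $K=K(p)$, $D=D(c,p)$, $y^*=z_j^*$ and $\nu=1/(2Q)$. Let
$$J=[y^*-t^\nu,\,y^*+t^\nu]\ \text{ if }j\ge1,\qquad J=(y^*,\,y^*+t^\nu]\ \text{ if }j=0.$$
Condition (2.4) is clear for $j\ge1$. For $j=0$ it follows from (2.9), which forces $\theta=y^*$. For $u_0$ we take $x_j$ if $j\ge1$ and $-f(x)$ if $j=0$. In both cases $v(u_0-y^*)\ge1/Q>\nu$.

For every $y\in J$ the tuple $(p,y)$ is admissible, so it satisfies (a) or (b). Hence $J$ is covered by definable sets of two kinds:

* sets on which $n$ given formulas in $x,t,p,y$ produce a point within $t^M$ of $x^*$;
* sets of the form (2.5), where $P_i$ is a formula in $x,t,p,y$ and $h_i$ is definable over $D$.

There are at most ${\rm card}\,\mathcal S$ such sets. By saturation finitely many cover $J$, and we may use the smallest of their numbers $\varepsilon$ in all of them. For $y\in K$ we have $K(p,y)=K$. Thus $P_i(K)\subset K$, and no set of the first kind meets $K$. Lemma 3 now gives (b) for $p$. ∎

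The last lemma supplies the converse. Altering a function while preserving the earlier answers by interpolation is a classical device; see Brent, Winograd and Wolfe [2].

**Lemma 5.** *Let a deterministic method on $R$ be given. In each case below there are a constant $B$ and a convex Lipschitz function $f$, with $f(x)\ge|x-x^*|/2$ and $f(x^*)=0$, having the stated properties.*

(1) *$f$ is definable in $R_{\rm an,exp}$, and $|\xi_k-x^*|\ge\exp(-Bk^3)$ for all $k$.*

(2) *For a prescribed $p>1$, $f$ is definable in $R_{\rm an}$, and $|\xi_k-x^*|\ge\exp(-Bp^k)$ for all $k$.*

*Proof.* In case (1) let $\psi(u)=e^{-1/u}$, $\psi(0)=0$, and $L_k=Bk^3$. In case (2) let $\psi(u)=u^q$, with an integer $q\ge4p/(p-1)^2$, and $L_k=Bp^k$. The function $\chi=\psi/\psi'$ equals $u^2$ or $u/q$. So $0\le\chi\le1/4$ and $\chi'\ge0$ on $[0,1/4]$.

For $c\in R$ and a power series $a(u)=\sum a_iu^i$ with $|a|_1=\sum|a_i|\le1/4$, put
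$$X_\pm(u)=c+\psi(u)\big(a(u)\pm(1-u)\big),\qquad0\le u\le1/4.$$
On this interval $|a|,|a'|\le1/4$ and $|a''|\le1/2$. Hence the functions
$$\sigma_\pm=\pm X_\pm'/\psi'=1-u-\chi\pm(a+\chi a')$$
satisfy $3/16\le\sigma_\pm\le2$ and $\sigma_\pm'\le-\frac34(1+\chi')+\frac18<0$.

Define $f(X_\pm(u))=\psi(u)$, and continue $f$ by its tangent lines at the two ends. Then $|f'|=1/\sigma_\pm$ is nondecreasing with the distance from $c$ on each side. So $f$ is convex and Lipschitz, $f(c)=0$, and $f(x)\ge|x-c|/2$. It is definable in the required structure, since $a$ is analytic for $|u|<1$. The answer at a point $\xi\ne c$ is determined by $X_\pm(u)$ and $X_\pm'(u)$ at the *node* $u$ given by $\psi(u)=\min\{f(\xi),\psi(1/4)\}$.

Put $\varepsilon_k=2e^{-L_k}$, and take $B$ so large that $e^{-L_1}\le\psi(1/4)$ and $\varepsilon_{k+1}\le\varepsilon_k/3$. Start with $(c,a)=(0,0)$. Suppose that $k$ trial points have been answered, with nodes $u_1,\dots,u_k$. Let $b_k$ be the Hermite interpolant of $1/\psi$ at $u_1,u_1,\dots,u_k,u_k$, with $b_0=0$. Before answering at $\xi_{k+1}$, replace $(c,a)$ by
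$$(c+\eta,\ a-\eta b_k),\qquad\eta=\pm\varepsilon_{k+1},$$
choosing the sign so that the new $c$ satisfies $|\xi_{k+1}-c|\ge\varepsilon_{k+1}$.

This adds $\eta(1-\psi b_k)$ to $X_\pm$. That function vanishes with its derivative at the old nodes, so the earlier answers are preserved. The new node satisfies $\psi(u_{k+1})\ge e^{-L_{k+1}}$. The construction can be continued provided that
$$\sum_k\varepsilon_{k+1}|b_k|_1\le1/4.\tag{2.10}$$
We verify this from the bounds on the nodes already chosen. By Newton's interpolation formula, $|b_k|_1\le4^k\max_{i\le 2k}|\delta_i|$, where $\delta_i$ is the divided difference of $1/\psi$ at the first $i$ entries $w_1,\dots,w_i$ of the list of nodes.

In case (1), $\delta_i=(1/\psi)^{(i-1)}(\zeta)/(i-1)!$ for some $\zeta\in[1/L_k,1/4]$. Cauchy's estimate on the circle of radius $\zeta^2$ about $\zeta$ gives $|\delta_i|\le e^{L_k+2}L_k^{4k}$. Therefore
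$$\varepsilon_{k+1}|b_k|_1\le2e^2\,4^k(Bk^3)^{4k}e^{-3Bk^2}.$$

In case (2), $|\delta_i|$ equals $(w_1\cdots w_i)^{-1}$ times the sum of all monomials of degree $q-1$ in $1/w_1,\dots,1/w_i$. There are at most $2^{2k+q}$ monomials, each at most $e^{L_k}$. Also
$$(w_1\cdots w_i)^{-1}\le\exp\Big(\frac2q\sum_{j\le k}L_j\Big)\le e^{(p-1)L_k/2}.$$
Therefore
$$\varepsilon_{k+1}|b_k|_1\le2^{q+1}16^ke^{-(p-1)Bp^k/2}.$$

In both cases (2.10) holds for large $B$. The pairs $(c,a)$ then converge, and the limit function gives all the recorded answers. Its minimizer satisfies $|\xi_k-x^*|\ge\varepsilon_k-\sum_{j>k}\varepsilon_j\ge e^{-L_k}$. ∎

## §3. The Algorithm and its Convergence

We first show that the iteration $(x,t)\mapsto(\Phi_N(x,t),t^2)$ converges locally.

**Theorem 1.** *Let $(f_c)$ be a family of continuous functions on $R^n$, definable in a polynomially bounded o-minimal structure. There is an $N$, depending only on the family, with the following property. For every $c$ and every strict local minimizer $x^*$ of $f_c$ there is a $t_0>0$ such that $0<t\le t_0$ and $\|x-x^*\|\le t$ imply*
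$$\|\Phi_N(x,t)-x^*\|\le t^2,\qquad f_c(\Phi_N(x,t))-f_c(x^*)\le t^2.\tag{3.1}$$

*Proof.* Apply Lemma 4 with $M=2Q^2$, and reduce $t_0$ so that $3t_0\le\min\{r_0,1\}$. The grid contains a point $z$ with $\|z-x^*\|\le t^M$, and hence with $\|z-x\|\le2t$. The point $y=\Phi_N(x,t)$ lies within $3t$ of $x^*$. By (2.8),
$$\|y-x^*\|^Q\le f_c(y)-f_c(x^*)\le f_c(z)-f_c(x^*)\le t^{2Q},$$
which gives (3.1). ∎

For $I\subset\{1,\dots,n\}$, let $\Phi_N^I$ be the grid step applied to $f$ as a function of the coordinates in $I$, the others being held fixed. For $I=\emptyset$ the step returns $x$.

A *start of level $L$*, $L=1,2,\dots$, is a quadruple $(x,t,I,N)$ with
$$x\in2^{-L}\mathbb Z^n,\quad\|x\|\le L,\quad t=2^{-L},\quad I\subset\{1,\dots,n\},\quad0\le N\le L.$$
Each level is finite, and we list all starts level by level.

**Algorithm.**

Data: a dense sequence $w^1,w^2,\dots$ in $R^n$.

Step 0: Set $k=1$, and let $(x,t,I,N)$ be the first start.

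Step 1: Compute $f(w^k)$, and let $b^k$ be the first point of least value among $w^1,\dots,w^k$.

Step 2: Compute $y=\Phi_N^I(x,t)$.

Step 3: If
$$f(y)\le f(b^k)+t,\tag{3.2}$$
set $x^k=y$, $x:=y$ and $t:=t^2$. Otherwise set $x^k=b^k$ and replace $(x,t,I,N)$ by the next start.

Step 4: Set $k:=k+1$ and go to step 1.

**Remark.** The algorithm is given no information on the structure or on the minimum value. Trying the candidates in turn is in the spirit of Levin's universal search [12].

**Theorem 2.** *Let $f:R^n\to R$ be continuous. Then*

(1) *$f(x^k)\to\inf f$, and every accumulation point of $\{x^k\}$ is a global minimizer.*

(2) *If $f$ attains its infimum and is locally definable in a polynomially bounded o-minimal structure, then the number of evaluations per iteration is bounded, and there are a global minimizer $\hat x$ and a $k_0$ such that*
$$\|x^k-\hat x\|\le2\cdot2^{-2^{k-k_0}}\quad\text{for all }k\ge k_0.$$
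*Thus accuracy $\varepsilon$ is reached with $O(\log\log(1/\varepsilon))$ function values, the constant depending on $f$.*

*Proof.* (1) Let $t_k$ be the value of $t$ used in (3.2) at iteration $k$. Either $t$ is eventually squared at every iteration, or the levels tend to infinity. In both cases $t_k\to0$. By density and continuity, $f(b^k)\to\inf f$. Since $f(x^k)\le f(b^k)+t_k$, both assertions follow.

(2) Consider the affine subspaces obtained by fixing some coordinates, possibly none, at dyadic rational values. Among those containing a global minimizer, choose one, $H$, whose set $I$ of free coordinates is smallest.

Each cube contains only finitely many global minimizers lying in $H$. Otherwise some free coordinate would take infinitely many values on this definable set. It would then take a whole interval of values, including a dyadic one, contrary to the choice of $I$. So any global minimizer $x^*\in H$ is a strict local minimizer of $f|_H$.

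If $I=\emptyset$, a start with $x=x^*$ and this $I$ always passes (3.2). Otherwise, compose $f|_H$ with the projection onto the cube of radius $3$ about $x^*$ in $H$. The resulting function is continuous and definable, and it has the same grid steps as $f|_H$ when $\|x-x^*\|\le t\le1/2$. Theorem 1 gives $N$ and $t_0$ for it. Every sufficiently high level contains a start $(x,t,I,N)$ with $x\in H$ and $\|x-x^*\|\le t\le t_0$. By (3.1) and induction, the iteration from this start always passes (3.2).

Hence the algorithm uses only finitely many starts, and the number of evaluations per iteration is bounded. Let the last start be first used at iteration $k_0$. Then $t_k\le2^{-2^{k-k_0}}$ for $k\ge k_0$. By Definition 1.2, $\|x^k-x^{k-1}\|\le2t_k$ for $k>k_0$. So $\{x^k\}$ has a limit $\hat x$, and
$$\|x^k-\hat x\|\le2\sum_{j>k}t_j\le4t_k^2\le2t_k.$$
By (1), $\hat x$ is a global minimizer. ∎

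**Theorem 3.** *For an o-minimal structure $\mathcal S$ containing $R_{\rm an}$, the following are equivalent.*

(1) *$\mathcal S$ is polynomially bounded.*

(2) *For each $n$, some deterministic method using only function values has R-order greater than one on every definable locally Lipschitz function on $R^n$ that attains its infimum.*

(3) *Some deterministic method has R-order greater than one on every definable convex Lipschitz function on $R$ with a unique minimizer.*

*Proof.* Assume (1). If the algorithm uses at most $E$ evaluations per iteration on $f$, then by Theorem 2 it satisfies Definition 1.3 with any $p\in(1,2^{1/E})$. So (1) implies (2). Clearly (2) implies (3).

If (1) fails, then $\mathcal S$ contains $R_{\rm an,exp}$ by part 2 of the Proposition. Lemma 5(1) then shows that (3) fails. ∎

**Remark.** By Lemma 5(2), the bound $O(\log\log(1/\varepsilon))$ in Theorem 2 is of optimal order for deterministic methods. Moreover, no such method has an order $p>1$ per evaluation that is independent of $f$, even in $R_{\rm an}$ with $n=1$.

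## §4. Examples

The following examples indicate the scope of the theorems. No numerical experiments are reported.

**Example 1.** The two test functions of [19] are continuous and semialgebraic and attain their minima, so Theorem 2 applies to them. More generally, consider the continuous functions on $R^n$ whose graphs are described by a fixed number of polynomials of bounded degree. They form one definable family. By Theorem 1, a single step $\Phi_N$ converges locally at all their strict local minimizers, however degenerate.

**Example 2.** Let
$$f(x)=\sum_{i=1}^l|F_i(x)|^{p_i},$$
where the $F_i$ are real analytic and the $p_i>0$ are arbitrary real numbers. This function is locally definable in the polynomially bounded structure of convergent generalized power series [7]. If it attains its infimum, Theorem 2 applies, and the exponents need not be known. The theorem applies likewise in the structures generated by quasianalytic Denjoy–Carleman classes [18].

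**Example 3.** Let
$$f(x,y)=|y-\gamma(|x|)|+x^4,\qquad\gamma(s)=\sum_{j\ge1}2^{-j}s^{2-1/j}.$$
This function is locally Lipschitz and locally definable in the structure of [7]. Its valley $y=\gamma(|x|)$ cannot be approximated to within $O(x^4)$ by any finite sum of powers of $|x|$, because the exponents accumulate at $2$. Nevertheless, by Theorem 2, the algorithm converges R-quadratically on $f$, and on its composition with any invertible affine map.
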